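\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ga}{\gamma_{\mathrm a}}
\newcommand{\gu}{\gamma_{\mathrm u}}
\newcommand{\Ja}{J^{\mathrm a}_T}
\newcommand{\Ju}{J^{\mathrm u}_T}

\title{\LARGE \bf Sharp Exponents for Guaranteed Closed-Loop Identification\\
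of Affine Control Degradation on Convex Input Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a guaranteed identifier of control authority degradation must answer ``inconclusive'' while the system runs under feedback. The plant is control-affine with $m$ inputs and an injective input map, its state and velocity are measured exactly, and distinct unknown affine maps act on $N$ disjoint unknown convex sets of inputs. El-Kebir \emph{et al.} reconstruct such degradation from separated clusters of samples, without a rate. For dithered inputs, we give a reconstruction that is almost surely never wrong and needs no clusters, separation, or Lipschitz bounds. Suppose that the dither density vanishes to order $\beta\ge0$ at the boundary of its convex support. Under any causal feedback, the expected number of inconclusive answers on degraded inputs grows with the horizon with exponent at most $\max\{\frac{m-1}{m+1},\frac{m+1}{m+3+2\beta}\}$. On undegraded inputs, if $N$ is known and we count from the time at which a ball of fixed radius has been certified in every mode, the exponent is at most $\max\{\frac{m-1}{m+1},\frac{m}{m+1+\beta}\}$. Both exponents are optimal in the worst case among almost surely correct identifiers. For $m\ge2$, a dither with $\beta=3$ reduces both to $\frac{m-1}{m+1}$.
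\end{abstract}

\section{Introduction}

A controller that compensates for a degraded actuator must know what its commands will do. In safety-critical operation, an identifier should therefore report the effect of a command only when that effect is certain. Such an identifier is useful only if it can answer most of the time, and it must learn from the inputs that the controller happens to apply.

El-Kebir, Berlin, Bentsman, and Ornik \cite{source} studied this task for systems $\dot x=f(x)+g(x)Pu$, where $P$ is an unknown \emph{control authority degradation map} (CDM). Their main result \cite[Thm.~1]{source} concerns $N$ affine maps acting on disjoint convex sets. It starts from samples grouped into $N$ clusters with a known separation, and it approximates the sets using known Lipschitz bounds on their gauge functions. The reconstruction returns either a value or the answer ``inconclusive.'' It is shown there to converge when the samples become dense, but no rate is given, and inputs generated by feedback need not become dense.

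In hybrid system identification, clustering methods \cite{ferrari} and excitation conditions \cite{mu} serve to recover the affine pieces. For adaptively chosen but randomly perturbed inputs, Block and Simchowitz \cite{bs} obtained logarithmic mistake bounds in the noiseless case with linear mode boundaries. Block, Simchowitz, and Tedrake \cite{bst} treated noisy piecewise affine systems, and Block, Rakhlin, and Shetty \cite{brs} bounded the error of empirical risk minimization over general classes. These results control cumulative error and do not certify individual predictions. Prediction with certainty or abstention goes back to Rivest and Sloan \cite{rivest}, with an online version in \cite{kwik}. The optimal rule is to answer when all consistent models agree \cite{elyaniv}; the corresponding inferences for a convex body are used in \cite{harpeled}. Our reconstruction follows this principle.

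The geometry involved has been studied in special cases. The convex hull of $T$ independent uniform points in a ball has on the order of $T^{(m-1)/(m+1)}$ vertices \cite{barany}. Devillers \emph{et al.} \cite{devillers} bound the size of the final hull of perturbed points, whereas we must count every change of a growing hull. For $m=1$ these changes are records. Their worst-case number under uniform perturbations is of order $\sqrt T$ \cite{damerow}, and their dependence on the noise distribution is studied in \cite{damerow,franke}. Our contribution therefore lies mainly in the case $m\ge2$.

In the present work, we strengthen \cite[Thm.~1]{source} in two ways. First, for dithered inputs and distinct affine maps, we \emph{remove the clustering step, the separation constant, and the Lipschitz bounds}. Once all modes have been found, the inconclusive set is the smallest possible up to a null set. Second, and mainly, we find the \emph{exact worst-case growth exponents of the number of inconclusive answers in closed loop}. For $m\ge2$ and uniform dither, they are $\frac{m+1}{m+3}$ on degraded inputs and, after all modes have been located, $\frac{m}{m+1}$ on undegraded inputs. Both exceed the classical exponent $\frac{m-1}{m+1}$. The loss is caused by the edge of the dither distribution, and we determine exactly how fast the density must decay there to remove it.

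As in \cite{source}, measurements are exact and $P$ is time-invariant. We treat internally acting modes on convex sets, which is the class in \cite[Assumption~2]{source}. Our upper and lower bounds have the same order in $T$, except that the bounds for degraded inputs differ by a factor $\log T$ when $(m-1)\beta=2$.

\section{Preliminaries}

\subsection{Notation}

We write $\B(p,r)$ for the closed Euclidean ball in $\R^m$, $\B:=\B(0,1)$, and $e_1,\dots,e_m$ for the standard basis. The Lebesgue (outer) measure of $A$ is $|A|$. The support function of a compact convex set $K$ is $h_K(\theta):=\max_{y\in K}\ip{y}{\theta}$. The bracket $\llbracket\cdot\rrbracket$ is the indicator of a statement. Positive constants $c,C$ may change from line to line. They depend only on $m$ and on those of the parameters $\beta,a,r,\rho$ below that occur in the statement at hand.

We use standard facts from convex geometry \cite{schneider}. If $L$ is compact and convex with diameter at most $3$, then for $0<s\le3$,
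\begin{equation}\label{eq:shell}
|\{p\in\R^m:\dist(p,\partial L)\le s\}|\le Cs.
\end{equation}
A cap of height $s\le1$ of a unit ball has volume between $cs^{(m+1)/2}$ and $Cs^{(m+1)/2}$.

\subsection{Problem Formulation}

Let $X$ be a Hilbert space, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)Pu,\qquad u\in U,
\end{equation}
where $f$ and $g$ are known and each linear map $g(x):\R^m\to X$ is injective. The set $U\subset\R^m$ is compact, and units are chosen so that its diameter is at most $1$. During step $t=1,2,\dots$ the input is held at $u_t$, and $x$ and $\dot x$ are measured once. As in \cite{source}, the pseudo-inverse of $g(x)$ then gives
\begin{equation}\label{eq:v}
v_t:=g^\dagger(x)(\dot x-f(x))=Pu_t.
\end{equation}
We call $(u_t,v_t)$ a \emph{sample}. An \emph{identifier} is a possibly randomized rule that receives the first $t-1$ samples and the input $u_t$, and returns either a value for $Pu_t$ or ``inconclusive.''

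\begin{problem}[Guaranteed Closed-Loop Identification]\label{prob}
Find an identifier that is almost surely never wrong and that, for inputs generated by an arbitrary causal controller, is inconclusive as rarely as possible during $T$ steps.
\end{problem}

Some condition on the inputs is needed. If a scalar input increases strictly within a mode, then that mode could end just after any sample, so every answer must be inconclusive. We will exclude this by dithering.

\section{Closed-Loop Identifiability of Control Authority Degradation Maps}

We first specify the degradation maps and the inputs.

\begin{assump}\label{as:cdm}
The map $P$ is an \emph{$N$-mode affine conditional CDM} (c-CDM). That is, there are pairwise disjoint nonempty convex Borel sets $K_1,\dots,K_N\subseteq U$ and affine maps $Q_i$ such that $Pu=Q_iu$ on $K_i$, and $Pu=u$ on $K_0:=U\setminus\bigcup_{i\ge1}K_i$. The maps $Q_0:=I,Q_1,\dots,Q_N$ are pairwise distinct.
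\end{assump}

Inputs in $K_0$ are \emph{unaffected}, and all others are \emph{affected}. The sets $K_i$ may touch, and $P$ may be continuous or discontinuous where they do.

\begin{assump}\label{as:dens}
The inputs are adapted to a filtration $(\F_t)$, and $u_t$ has a conditional density $\varphi_t$ on $U$ given $\F_{t-1}$.
\end{assump}

\begin{definition}[Dither of Order $\beta$]\label{def:dither}
Let $\beta\ge0$ and $a\ge1$. The inputs are \emph{dithered to order $\beta$} if there are $\F_{t-1}$-measurable convex bodies $D_t\subseteq U$ such that $\varphi_t$ vanishes off the interior of $D_t$ and, on that interior,
\begin{equation*}
a^{-1}d_t(u)^\beta\le\varphi_t(u)\le a\,d_t(u)^\beta,
\end{equation*}
where $d_t(u):=\dist(u,\R^m\setminus D_t)$.
\end{definition}

The main example is $u_t=c_t+w_t$, where the $w_t$ are independent with density proportional to $(\rho-\|w\|)^\beta$ on $\|w\|<\rho$. The command $c_t$ may be any function of the past with $\B(c_t,\rho)\subseteq U$. Uniform dither corresponds to $\beta=0$.

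For $d\in\{\frac12,\frac14,\dots\}$, we say that $u$ has \emph{depth $d$} at time $t$ if $d\le d_t(u)<2d$. The function $d_t$ is $1$-Lipschitz. Hence, if $u$ has depth $d$ and $\|u'-u\|\le d/2$, then
\begin{equation}\label{eq:compare}
\varphi_t(u)\le Cd^\beta,\qquad \varphi_t(u')\ge cd^\beta.
\end{equation}
Moreover, \eqref{eq:shell} gives
\begin{equation}\label{eq:edge}
\Prob(d_t(u_t)<s\mid\F_{t-1})\le Cs^{\beta+1}.
\end{equation}

We sort the samples by a consensus test in the spirit of \cite{ransac}. A sample with $v_t=u_t$ is marked unaffected. Otherwise, if $v_t=Qu_t$ for a previously accepted affine map $Q$, the sample is assigned to $Q$. All remaining samples are \emph{pending}. As soon as $m+2$ pending samples lie on the graph of one affine map, that map is \emph{accepted} and these samples are assigned to it.

\begin{lemma}\label{lem:sort}
Under Assumptions~\ref{as:cdm}--\ref{as:dens}, the following hold almost surely. Only the maps $Q_1,\dots,Q_N$ can be accepted, and $Q_i$ is accepted exactly when $K_i$ receives its $(m+2)$nd input. From then on, the samples assigned to $Q_i$ are exactly those from $K_i$. The samples marked unaffected are exactly those from $K_0$.
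\end{lemma}

\begin{proof}
Any finite set of inputs has a joint density. Thus, almost surely, any $m+1$ inputs are affinely independent, and no input satisfies $Q_iu=Q_ju$ with $i\ne j$. It remains to show that $m+2$ samples on one affine graph almost surely come from a single $K_i$.

For points $p_1,\dots,p_{m+2}$, let $\alpha_j$ be the signed maximal minors of the matrix with columns $(p_j,1)$, so that $\sum_j\alpha_j(p_j,1)=0$. If the pairs $(p_j,Q_{i_j}p_j)$ lie on an affine graph, then
\begin{equation}\label{eq:poly}
\textstyle\sum_j\alpha_jQ_{i_j}p_j=0.
\end{equation}
Fix labels that are not all equal, say $i_1\ne i_2$. Choose $p_1=p_2=p$ with $Q_{i_1}p\ne Q_{i_2}p$, and let $p_2,\dots,p_{m+2}$ be affinely independent. Then $\alpha_1=-\alpha_2\ne0$ and the other minors vanish, so \eqref{eq:poly} fails. Hence \eqref{eq:poly} is a nontrivial polynomial condition and holds only on a null set. There are countably many choices of times and labels.
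\end{proof}

Let $H_{i,t}$ be the convex hull of the inputs assigned to $Q_i$ up to time $t$. Once all $N$ maps are accepted, let $Z_{i,t}$ be the union of $\R^m\setminus U$, the inputs marked unaffected up to time $t$, and the sets $H_{j,t}$ with $j\ne i$, and put
\begin{equation*}
O_{i,t}:=\{u:\conv(H_{i,t}\cup\{u\})\cap Z_{i,t}=\emptyset\}.
\end{equation*}
Before that time, or if $N$ is unknown, put $O_{i,t}:=U$. Our reconstruction is
\begin{equation}\label{eq:rec}
\tilde P_tu:=\begin{cases}
Q_iu, & u\in H_{i,t},\\
u, & u\notin\bigcup_iO_{i,t},\\
\text{inconclusive}, & \text{otherwise}.
\end{cases}
\end{equation}
At most $(m+1)N$ samples remain pending after any step. For convex $U$, evaluating \eqref{eq:rec} takes $O(N(t+N))$ linear feasibility tests.

We need two geometric results to count inconclusive answers. The first concerns the inner approximations. It moves points outside a hull, at little cost in volume, to points that enlarge the hull substantially, and it bounds the number of such enlargements. The device of adding a unit ball to a convex set is due to Dudley \cite{dudley}.

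\begin{lemma}\label{lem:inner}
Let $K$ be compact and convex with diameter at most $1$, and let $0<\lambda\le\frac12$ and $0<\varepsilon\le1$. For a nonempty polytope $G\subseteq K$, call $p\in K$ \emph{productive for $G$} if some unit vector $\theta$ satisfies
\begin{equation*}
\ip{p}{\theta}-h_G(\theta)\ge\max\{\varepsilon/2,\ \lambda(h_K(\theta)-h_G(\theta))\}.
\end{equation*}

(a) For every Borel set $A\subseteq\{u\in K:\dist(u,G)>\varepsilon\}$, there is a Borel set $A'\subseteq A+\lambda\B$ of productive points with $|A'|\ge2^{-m}|A|$.

(b) Let $G_0\subseteq G_1\subseteq\cdots$ be nonempty polytopes in $K$. The number of $t$ such that $G_t$ contains a point productive for $G_{t-1}$ is at most $C\lambda^{-1}\varepsilon^{-(m-1)/2}$ if $m\ge2$, and at most $C\lambda^{-1}(1+\log^+(\lambda/\varepsilon))$ if $m=1$.
\end{lemma}

\begin{proof}
(a) For $z\ne0$, let $y(z)$ be the lexicographically least maximizer of $\ip{\cdot}{z}$ on $K$. This map is Borel, and the maximizing property gives
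\begin{equation}\label{eq:mono}
\ip{y(z)-y(z')}{z-z'}\ge0.
\end{equation}
For $u\in A$, let $\pi(u)$ be the nearest point of $G$, let $z=u-\pi(u)$, and define
\begin{equation*}
\Phi(u):=(1-\lambda)u+\lambda y(z)\in K.
\end{equation*}
Then $\|\Phi(u)-u\|\le\lambda$. With $\theta=z/\|z\|$ we have $\ip{\pi(u)}{\theta}=h_G(\theta)$, so
\begin{equation*}
\ip{\Phi(u)}{\theta}-h_G(\theta)=(1-\lambda)\|z\|+\lambda(h_K(\theta)-h_G(\theta)).
\end{equation*}
Thus $\Phi(u)$ is productive.

The point $q=(1-\lambda)\pi(u)+\lambda y(z)$ maximizes $\ip{\cdot}{z}$ on $(1-\lambda)G+\lambda K$, and $\Phi(u)=q+(1-\lambda)z$. Therefore $q$ is the point of that set nearest to $\Phi(u)$. It follows that $\Phi(u)$ determines $z$, and hence $u$. So $\Phi$ is an injective Borel map, and $A':=\Phi(A)$ is Borel.

By injectivity, it suffices to prove the volume bound when $\pi(A)$ lies in the relative interior of one face of $G$, possibly $G$ itself. Translate that face to contain $0$, and let $L$ be its linear span. Then $u=(\pi(u),z)$ in the decomposition $L\oplus L^\perp$. Writing $y=(y_L,y_\perp)$, we have
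\begin{align*}
\Phi(p,z)&=\big((1-\lambda)p+\lambda y_L(z),\ \Psi(z)\big),\\
\Psi(z)&:=(1-\lambda)z+\lambda y_\perp(z).
\end{align*}
By \eqref{eq:mono}, $\|\Psi(z)-\Psi(z')\|\ge(1-\lambda)\|z-z'\|$ on $L^\perp\setminus\{0\}$. Hence $\Psi$ multiplies measure on $L^\perp$ by at least $(1-\lambda)^{\dim L^\perp}$. The slice of $A$ at $z$ is mapped onto the slice of $A'$ at $\Psi(z)$ by a homothety of ratio $1-\lambda$. Fubini's theorem gives $|A'|\ge(1-\lambda)^m|A|$.

(b) Let $p\in G_t$ be productive for $G_{t-1}$ in direction $\theta$. Put $\Delta=h_K(\theta)-h_{G_{t-1}}(\theta)$ and $s=\max\{\varepsilon/2,\lambda\Delta\}\le1$. The cap
\begin{equation*}
\Gamma_t:=\{\xi\in\B(p,1):\ip{\xi-p}{\theta}>1-s\}
\end{equation*}
has volume at least $cs^{(m+1)/2}$, and its points satisfy $\ip{\xi}{\theta}>h_{G_{t-1}}(\theta)+1$. This has two consequences. First, $\Gamma_t\subseteq(G_t+\B)\setminus(G_{t-1}+\B)$, so the caps are disjoint. Second, $b(\xi):=\dist(\xi,\partial(K+\B))\le\Delta$ on $\Gamma_t$.

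The function $\max\{\varepsilon/2,\lambda b(\xi)\}^{-(m+1)/2}$ therefore has integral at least $c$ over each cap. It is nonincreasing in $b$, so by \eqref{eq:shell} its integral over $K+\B$ is at most
\begin{equation*}
C\int_0^2\max\{\varepsilon/2,\lambda b\}^{-(m+1)/2}\,\mathrm db.
\end{equation*}
Evaluating this integral gives both bounds.
\end{proof}

The second result concerns the outer approximations. It provides small regions near a point $u\notin K$ whose occupation by samples proves that $u\notin K$. Regions with a related role are called witnesses in \cite{devillers}.

\begin{proposition}\label{prop:outer}
Let $K$ be compact and convex with $\B(0,r)\subseteq K\subseteq U$. An \emph{$(h,\delta)$-witness} for $u\in U\setminus K$ is a family of Borel sets $W_0,\dots,W_k\subseteq\B(u,h)$, with $0\le k\le2^{m-1}$ and $|W_j|\ge\delta$, such that $W_0\cap K=\emptyset$, $W_j\subseteq\operatorname{int}K$ for $j\ge1$, and
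\begin{equation}\label{eq:wit}
y_0\in\conv(\B(0,r)\cup\{u,y_1,\dots,y_k\})
\end{equation}
for every choice of $y_j\in W_j$.

There is $c_1=c_1(m,r)>0$ such that, for $0<h\le1$ and $0<\delta\le c_1h^m$, the points of $U\setminus K$ without an $(h,\delta)$-witness have measure at most $C(h^2+\delta h^{1-m})$.
\end{proposition}

\begin{proof}
Let $\psi(p):=\inf\{\varrho>0:p\in\varrho K\}$. This function is convex, positively homogeneous, and $(1/r)$-Lipschitz. Since $U\subseteq\B$, we also have $\psi(p)\ge\|p\|$. Put $s=\psi(u)-1>0$.

\emph{Points far from $K$.} If $s>h/6$, then $\dist(u,K)>\mu:=rh/6$. The set $W_0=(1-\mu)u+\mu\B(0,r)$ lies in $\B(u,\mu)$, so it misses $K$. It satisfies \eqref{eq:wit} with $k=0$ and has volume $c_1h^m$, which defines $c_1$.

\emph{Points near $K$.} Let $s\le h/6$. Put $b=\sqrt m\,h$ and
\begin{equation*}
\omega_b(u):=\sum_{l=1}^m\big[\psi(u+be_l)+\psi(u-be_l)-2\psi(u)\big].
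\end{equation*}
Choose a linear functional $\ell\le\psi$ with $\ell(u)=\psi(u)$. The function $\psi-\ell$ is convex and nonnegative, and its values at the points $u\pm be_l$ sum to $\omega_b(u)$. The hull of these points contains $\B(u,h)$, so $0\le\psi-\ell\le\omega_b(u)$ on that ball.

Suppose that $\omega_b(u)\le s$. Let $n=u/\psi(u)$, and write points as $u-\sigma n+\zeta$, using orthonormal coordinates for $\zeta\in\ker\ell$. In these coordinates $\ell=1+s-\sigma$, and the Jacobian is $1/\|\ell\|\ge r$. With $\eta=h/(4\sqrt m)$ and $\iota\in\{\pm1\}^{m-1}$, define
\begin{align*}
W_0&=\{s/2<\sigma<s,\ \|\zeta\|_\infty<\eta/6\},\\
W_\iota&=\{2s<\sigma<3s,\ \eta<\iota_l\zeta_l<2\eta\text{ for all }l\}.
\end{align*}
These sets lie in $\B(u,h)$ and have volume at least $csh^{m-1}$. On $W_0$ we have $\psi\ge\ell>1$, and on $W_\iota$ we have $\psi\le\ell+s<1$.

Pick a point $(\sigma^0,\zeta^0)$ in $W_0$ and a point $(\sigma^\iota,\zeta^\iota)$ in each $W_\iota$. Since $\iota_l\zeta^\iota_l/\sigma^\iota>\eta/(3s)$, comparison of support functions shows that the hull of the points $\zeta^\iota/\sigma^\iota$ contains the cube $\|\zeta\|_\infty\le\eta/(3s)$. This cube contains $\zeta^0/\sigma^0$. For suitable convex weights $\mu_\iota$, therefore,
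\begin{equation*}
(\sigma^0,\zeta^0)=\sum_\iota\mu_\iota\frac{\sigma^0}{\sigma^\iota}\,(\sigma^\iota,\zeta^\iota).
\end{equation*}
The coefficients sum to at most $1/2$, and $u$ has coordinates $(0,0)$. This proves \eqref{eq:wit}.

\emph{Exceptional points.} A point without a witness thus has $s\le1$, and either $s<C\delta h^{1-m}$ or $s<\omega_b(u)$. By homogeneity, points of the first kind have measure at most $C\delta h^{1-m}$.

For the second kind, use polar coordinates $p=\varrho n$ with $n\in\partial K$, in which $\mathrm dp=\varrho^{m-1}\mathrm d\varrho\,\mathrm d\nu(n)$ for a measure $\nu$. By convexity, $\omega_b$ is nondecreasing in $b$. For every $\varrho\in[2,3]$, homogeneity gives
\begin{equation*}
\omega_b((1+s)n)=\tfrac{1+s}{\varrho}\,\omega_{b\varrho/(1+s)}(\varrho n)\le\omega_{3b}(\varrho n).
\end{equation*}
So points of the second kind satisfy $s<\int_2^3\omega_{3b}(\varrho n)\,\mathrm d\varrho$, and their measure is at most
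\begin{equation*}
2^{m-1}\!\int\!\!\int_2^3\omega_{3b}(\varrho n)\,\mathrm d\varrho\,\mathrm d\nu(n)\le\int_{\B(0,3)}\omega_{3b}(p)\,\mathrm dp.
\end{equation*}
For a convex Lipschitz function on $\R$, the second difference with step $3b$ integrates to $(3b)^2$ times the total increase of the slope. Here that increase is at most $2/r$. Integrating along lines parallel to each $e_l$ bounds the last integral by $Ch^2$.
\end{proof}

We are ready for the main result. For $r>0$, let $\tau_r$ be the first time at which all $N$ maps are accepted and every $H_{i,t}$ contains a ball of radius $r$, with $\tau_r=\infty$ if there is none. Define
\begin{align*}
\Ja&:=\#\{t\le T:u_t\notin K_0,\ \tilde P_{t-1}u_t\text{ inconclusive}\},\\
\Ju&:=\#\{\tau_r<t\le T:u_t\in K_0,\ \tilde P_{t-1}u_t\text{ inconclusive}\}.
\end{align*}
Some initial phase must be left out of $\Ju$, because a mode that has never been visited could be located at any unsampled unaffected input. The radius $r$ enters only the analysis. Finally, put
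\begin{equation*}
\gamma_0:=\frac{m-1}{m+1},\quad\ga:=\frac{m+1}{m+3+2\beta},\quad\gu:=\frac{m}{m+1+\beta}.
\end{equation*}

\begin{theorem}[Closed-Loop Reconstruction of $N$-mode Affine c-CDMs]\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{as:cdm}--\ref{as:dens}, with $N$ known.

(i) Almost surely, $Q_i$ is recovered exactly from its first $m+2$ samples, every conclusive answer of \eqref{eq:rec} is correct, and for all $i$ and $t$,
\begin{equation}\label{eq:nest}
H_{i,t}\subseteq H_{i,t+1}\subseteq K_i\subseteq O_{i,t+1}\subseteq O_{i,t}.
\end{equation}

(ii) Almost surely, once all maps are accepted, the inconclusive set is minimal up to a null set. Precisely, if $\tilde P_tu$ is inconclusive and $u$ is not a fixed point of any of $Q_1,\dots,Q_N$, then two $N$-mode affine c-CDMs reproduce all samples and differ at $u$.

(iii) If the inputs are dithered to order $\beta$, then for $T\ge2$,
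\begin{align}
\E\Ja&\le CN\,(T^{\gamma_0}+T^{\ga})\,(\log T)^{\llbracket(m-1)\beta=2\rrbracket},\label{eq:Ja}\\
\E\Ju&\le CN\,(T^{\gamma_0}+T^{\gu}).\label{eq:Ju}
\end{align}
The constant depends only on $m,\beta,a$ in \eqref{eq:Ja}, and also on $r$ in \eqref{eq:Ju}.

(iv) If only $\varphi_t\le a$ is assumed, then \eqref{eq:Ja}--\eqref{eq:Ju} hold with $\beta=0$.

Part (i) and the bounds on $\Ja$ do not require knowledge of $N$.
\end{theorem}

\begin{proof}
\emph{Parts (i) and (ii).} We work on the event of Lemma~\ref{lem:sort}. Convexity gives $H_{i,t}\subseteq K_i$. For $u\in K_i$, the set $\conv(H_{i,t}\cup\{u\})$ lies in $K_i$ and so misses $Z_{i,t}$. Both $H_{i,t}$ and $Z_{i,t}$ increase with $t$. This proves \eqref{eq:nest} and (i).

In (ii), $u$ lies in some $O_{i,t}$ and in no $H_{j,t}$. Take the maps $Q_j$ on the sets $H_{j,t}$ as a first c-CDM. Obtain a second by replacing $H_{i,t}$ with $\conv(H_{i,t}\cup\{u\})$. By the definition of $O_{i,t}$, both satisfy Assumption~\ref{as:cdm} and reproduce the samples. Their values at $u$ are $u$ and $Q_iu$.

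For the rest of the proof, fix a mode $i$ and let $K$ be the closure of $K_i$. Almost surely no input lies on $\partial K$, so $u_t\in K$ if and only if $u_t\in K_i$. We bound the contribution of this mode; summing over $i$ gives the factor $N$.

\emph{Proof of \eqref{eq:Ja}.} Let $G_t$ be the hull of the inputs in $K$ up to time $t$. Apart from the first $m+2$ visits to $K$, an inconclusive answer at $u_t\in K$ requires $G_{t-1}\ne\emptyset$ and $u_t\in K\setminus G_{t-1}$. Let $n_d$ be the expected number of such times $t\le T$ at which $u_t$ has depth $d$.

Take $\lambda=d/2$ and $0<\varepsilon\le1$, and condition on $\F_{t-1}$. By \eqref{eq:shell} and \eqref{eq:compare}, the points of depth $d$ with $0<\dist(u,G_{t-1})\le\varepsilon$ have probability at most $Cd^\beta\varepsilon$. Let $A$ consist of the points of $K$ of depth $d$ with $\dist(u,G_{t-1})>\varepsilon$. Lemma~\ref{lem:inner}(a) and \eqref{eq:compare} give
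\begin{equation*}
\Prob(u_t\in A\mid\F_{t-1})\le Cd^\beta|A'|\le C\,\Prob(u_t\in A'\mid\F_{t-1}).
\end{equation*}
If $u_t\in A'$, then $u_t\in G_t$ is productive for $G_{t-1}$. For $m\ge2$, summing over $t$ and applying Lemma~\ref{lem:inner}(b) yields
\begin{equation*}
n_d\le C\big(Td^\beta\varepsilon+d^{-1}\varepsilon^{-(m-1)/2}\big).
\end{equation*}

Put $d_*=T^{-2/(m+3+2\beta)}$. By \eqref{eq:edge}, the times with $d_t(u_t)<2d_*$ contribute at most $CTd_*^{\beta+1}=CT^{\ga}$. All other times have depth $d\ge d_*$. For these depths, choose $\varepsilon=(Td^{\beta+1})^{-2/(m+1)}\le1$ to get
\begin{equation*}
n_d\le CT^{\gamma_0}d^{\kappa},\qquad\kappa:=\frac{(m-1)\beta-2}{m+1}.
\end{equation*}
The sum over dyadic $d\ge d_*$ is at most $CT^{\gamma_0}$ if $\kappa>0$, at most $CT^{\gamma_0}\log T$ if $\kappa=0$, and at most $CT^{\gamma_0}d_*^\kappa=CT^{\ga}$ if $\kappa<0$. For $m=1$, the same choices give $n_d\le Cd^{-1}(1+\log(d/d_*))$, whose sum is at most $C/d_*=CT^{\ga}$.

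\emph{Proof of \eqref{eq:Ju}.} Write $\tau=\tau_r$. We work on $\{\tau<T\}$ and take all expectations conditionally on $\F_\tau$. Translate so that $\B(0,r)\subseteq H_{i,\tau}$. It suffices to count the times $\tau<t\le T$ with $u_t\in O_{i,t-1}\setminus K$. The expected number of those with depth $d$ is $\int_{U\setminus K}\Lambda$, where
\begin{equation*}
\Lambda(u):=\E\!\sum_{\tau<t\le T}\!\varphi_t(u)\,\llbracket d\le d_t(u)<2d,\ u\in O_{i,t-1}\rrbracket.
\end{equation*}
By \eqref{eq:compare}, $\Lambda\le M:=1+CTd^\beta$.

Suppose that $u$ has an $(h,\delta)$-witness with $h\le d/2$. After time $\tau$, an input in $W_0$ joins $Z_{i,t}$, and an input in any other $W_j$ joins $H_{i,t}$. By \eqref{eq:wit}, $u$ can belong to $O_{i,t-1}$ only if some $W_j$ contains none of $u_{\tau+1},\dots,u_{t-1}$. Whenever $u$ has depth $d$, \eqref{eq:compare} gives, for each $j$,
\begin{equation*}
\varphi_t(u)\le C\delta^{-1}\,\Prob(u_t\in W_j\mid\F_{t-1}).
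\end{equation*}
Hence $\Lambda(u)$ is at most $C/\delta$ times the sum over $j$ of the expected number of first visits to $W_j$ after $\tau$. Each of these numbers is at most $1$, so $\Lambda(u)\le C_2/\delta$.

Let $z\ge C_3d^{-m}$, and take
\begin{equation*}
\delta=C_2/z,\qquad h=\min\{d/2,\ z^{-1/(m+1)}\}.
\end{equation*}
If $C_3\ge1$ is large enough, then $\delta\le c_1h^m$ for either value of the minimum. Proposition~\ref{prop:outer} then gives
\begin{equation*}
|\{\Lambda>z\}|\le Cz^{-\frac{2}{m+1}}+C\,\frac{d^{1-m}}{z}\,\llbracket z<(2/d)^{m+1}\rrbracket.
\end{equation*}
For smaller $z$ we use $|\{\Lambda>z\}|\le|U|\le C$. Integrating over $z$ and using $d^{1-m}\log(2/d)\le Cd^{-m}$, we obtain
\begin{equation}\label{eq:scale}
\int_{U\setminus K}\Lambda\le Cd^{-m}+C\int_1^Mz^{-\frac2{m+1}}\,\mathrm dz.
\end{equation}

Now put $d_*=T^{-1/(m+1+\beta)}$. By \eqref{eq:edge}, the times with $d_t(u_t)<2d_*$ contribute at most $CT^{\gu}$. Over dyadic $d\ge d_*$, the first term of \eqref{eq:scale} also sums to at most $CT^{\gu}$. For $m\ge2$, the second term is at most $C(Td^\beta)^{\gamma_0}$. Its sum is at most $CT^{\gamma_0}$ if $\beta>0$, and at most $CT^{\gamma_0}\log T\le CT^{\gu}$ if $\beta=0$. For $m=1$, its sum is at most $C\log^2T\le CT^{\gu}$.

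\emph{Part (iv).} With $\lambda=\varepsilon/2$, every point of $K$ farther than $\varepsilon$ from $G_{t-1}$ is productive. By \eqref{eq:shell} and Lemma~\ref{lem:inner}(b), mode $i$ contributes at most $C(T\varepsilon+\varepsilon^{-(m+1)/2})$ to $\E\Ja$. Take $\varepsilon=T^{-2/(m+3)}$.

For $\Ju$, condition and translate as above. Let $S$ be the set of $u\in\B$ such that $\conv(\B(0,r)\cup\{u\})$ contains no unaffected input from before time $t$. This set contains $O_{i,t-1}$ and is star-shaped about $0$. Let $0<\mu\le\frac12$, and suppose that $u\in S$ is within $\mu r$ of an earlier unaffected input $p$. Then
\begin{equation*}
p=(1-\mu)\frac{u}{1-\mu}+\mu\,\frac{p-u}{\mu}
\end{equation*}
shows that $u\notin(1-\mu)S$. Such points therefore have volume at most $|S\setminus(1-\mu)S|\le C\mu$. The remaining unaffected inputs that we count are $\mu r$-separated, so there are at most $C\mu^{-m}$ of them. The total is at most $C(T\mu+\mu^{-m})$. Take $\mu=\frac12T^{-1/(m+1)}$.
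\end{proof}

\begin{remark}
Suppose that the mode of each sample is supplied, which is the purpose of the clustering step in \cite{source}. Then Lemma~\ref{lem:sort} is not needed, the maps need not be distinct, and $m+1$ affinely independent inputs determine $Q_i$. The inclusions \eqref{eq:nest} then hold for arbitrary deterministic data. With supplied modes, measurement errors $\|v_t-Pu_t\|\le\eta$ can also be allowed. Write $u\in H_{i,t}$ as a convex combination of inputs of mode $i$, and return the same combination of their measured values. The error is at most $\eta$, and parts (iii)--(iv) are unchanged.
\end{remark}

We next show that no identifier has better exponents. This remains true if the affine map and a ball inside the affected set are disclosed. Such a ball provides a star center and a Lipschitz bound on the gauge, which is the kind of prior information used in \cite{source}.

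\begin{theorem}[Optimality of the Exponents]\label{thm:lower}
Let $\B(0,6\rho)\subseteq U$ and $r=\rho/4$. Let the $w_t$ be independent with a common density that lies between $a^{-1}(\rho-\|w\|)^\beta$ and $a(\rho-\|w\|)^\beta$ for $\|w\|<\rho$ and vanishes elsewhere. Let $\mathcal P$ be the class of one-mode affine c-CDMs with $Q_1u=u+e_1$ and $\B(0,r)\subseteq K_1$.

For every sufficiently large $T$, there are $P\in\mathcal P$ and deterministic commands $c_1,\dots,c_T$ with the following property. Under $u_t=c_t+w_t$, every identifier that is almost surely never wrong for each member of $\mathcal P$ satisfies
\begin{equation*}
\E\Ja\ge c\,(T^{\gamma_0}+T^{\ga}).
\end{equation*}
For a possibly different choice of $P$ and commands, every such identifier satisfies
\begin{equation*}
\E\Ju\ge c\,(T^{\gamma_0}+T^{\gu}).
\end{equation*}
Here the counts refer to the given identifier, and $\tau_r$ is the same function of the samples as before.
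\end{theorem}

\begin{proof}
In each construction, $K=K_1$ is a closed ball centered at $0$, and all inputs lie in the interior of $\B(0,6\rho)$. Call a time $t$ \emph{free} in either of two cases:
\begin{itemize}
\item $u_t\in K$, and $u_t$ is outside the hull of $\B(0,r)$ and the earlier inputs in $K$;
\item $u_t\notin K$, and $\conv(K\cup\{u_t\})\setminus K$ contains no earlier input.
\end{itemize}
In the first case, intersect $K$ with a rational half-space that contains this hull but not $u_t$. In the second, replace $K$ by its hull with a sufficiently small rational ball containing $u_t$. Either change gives a member of $\mathcal P$ with the same earlier samples and a different value at $u_t$.

These alternatives form a countable family, and the inputs do not depend on $P$. Run the identifier for $P$ and for all alternatives with the same inputs and the same internal randomness. Almost surely it is correct in all these runs, so it is inconclusive at every free time. It remains to exhibit, for each exponent, enough free times in $(T/2,T]$. Below, $c'$ is a sufficiently small constant.

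\emph{Exponent $\gamma_0$.} Let $K=\B(0,\rho/2)$, $c_t=0$, and $\varepsilon=c'T^{-2/(m+1)}$. The input lies within $\varepsilon$ of $\partial K$, on a prescribed side, with probability at least $c\varepsilon$. On the inner side, $t$ is free if the cap of $K$ of height $\varepsilon$ in the direction of $u_t$ contains no earlier input. On the outer side, $\conv(K\cup\{u_t\})\setminus K$ lies in a cap of $\B(0,\rho/2+\varepsilon)$ of height $2\varepsilon$. Given $u_t$, either cap contains an earlier input with probability at most $CT\varepsilon^{(m+1)/2}\le\frac12$. The expected number of free times of each kind is thus at least $cT\varepsilon\ge cT^{\gamma_0}$.

In the other two constructions, the command advances by $\rho e_1/T$ per step. For $d\le\rho/2$, consider the event
\begin{equation}\label{eq:front}
w_t=(\rho-s)\theta,\quad 0<s\le d,\quad\|\theta\|=1,\quad\theta_1\ge\tfrac34.
\end{equation}
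It has probability at least $cd^{\beta+1}$. We condition on a value of $w_t$ in this event.

\emph{Exponent $\ga$.} Let $K=\B(0,2\rho)$ and $c_t=(\rho t/T)e_1$. All inputs are affected. The half-space $\{p:\ip{p-c_t}{\theta}\ge\rho-d\}$ contains $u_t$ and misses $\B(0,r)$. It contains $u_{t-k}$ only if
\begin{equation*}
\ip{w_{t-k}}{\theta}\ge\rho-d+\frac{3\rho k}{4T}.
\end{equation*}
This forces $k\le CdT$, and for each $k$ it has probability at most $Cd^{\beta+(m+1)/2}$. For $d=c'T^{-2/(m+3+2\beta)}$, a union bound shows that $t$ is free with conditional probability at least $\frac12$. The expected number of free times is at least $cTd^{\beta+1}\ge cT^{\ga}$.

\emph{Exponent $\gu$.} Let $K=\B(0,\rho)$. Take $c_t=0$ for $t\le T/2$, and $c_t=(t/T-5)\rho e_1$ afterward. The inputs are affected in the first phase and unaffected in the second. Let $t>T/2$. Under \eqref{eq:front}, every $y\in K$ satisfies $\ip{y-u_t}{\theta}\ge\rho$ and $\|y-u_t\|\le7\rho$. Hence $\ip{p-u_t}{\theta}\ge\|p-u_t\|/7$ for all $p\in\conv(K\cup\{u_t\})$. If this hull contains an input $u_{t-k}$ from the second phase, then
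\begin{equation*}
\rho\ge\ip{w_{t-k}}{\theta}\ge\frac{\|u_{t-k}-u_t\|}{7}+\rho-d+\frac{3\rho k}{4T}.
\end{equation*}
This forces $k\le CdT$, $\|u_{t-k}-u_t\|\le7d$, and $\|w_{t-k}\|\ge\rho-d$. For each $k$, the last two conditions have probability at most $Cd^{m+\beta}$. For $d=c'T^{-1/(m+1+\beta)}$, time $t$ is free with conditional probability at least $\frac12$. The expected number of free times is at least $cTd^{\beta+1}\ge cT^{\gu}$.

Finally, $\Ju$ counts only times after $\tau_r$. In the first and third constructions, $c_t=0$ for $t\le T/2$. Choose finitely many, and at least $m+2$, disjoint small balls in $\B(0,\rho/2)$ such that any choice of one point from each has a hull containing $\B(0,r)$. Each ball has a fixed positive probability at every step $t\le T/2$, so $\Prob(\tau_r>T/2)\le C\exp(-cT)$. Discarding this event changes the expected counts by $o(1)$. For each of the two claims, we use the construction with the larger exponent.
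\end{proof}

The two theorems yield a design rule for the dither.

\begin{corollary}
Let $m\ge2$, and let $U$, $r$, and the additive dither be as in Theorem~\ref{thm:lower}. The bound
\begin{equation*}
\E(\Ja+\Ju)\le CN\,T^{(m-1)/(m+1)}
\end{equation*}
is achievable by an almost surely correct identifier, uniformly over causal feedback laws and affine c-CDMs with known $N$, if and only if $\beta\ge\frac{m+1}{m-1}$. In particular, $\beta=3$ suffices for every $m\ge2$.
\end{corollary}

\begin{proof}
The condition is equivalent to $\gu\le\gamma_0$. It implies $(m-1)\beta>2$, so that $\ga<\gamma_0$ and \eqref{eq:Ja} has no logarithm. Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\section{Application}

We apply the results analytically to the control-affine electrosurgery model of \cite[Sec.~IV]{source}. With tissue temperature $z$, needle depth $l$, diffusivity $\alpha$, and a nonzero source profile $q\in L^2$, it reads
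\begin{equation*}
\dot z=\alpha\nabla^2z+q\,(Pu)^{(1)},\qquad\dot l=(Pu)^{(2)},
\end{equation*}
where superscripts denote components. We let both inputs vary in $U=[0,10]\times[0,1]$, so $m=2$. Rescaling $U$ affects only constants. Formula \eqref{eq:v} becomes
\begin{equation*}
v=\big(\ip{q}{\dot z-\alpha\nabla^2z}/\|q\|^2,\ \dot l\big).
\end{equation*}
The degradation considered there adds to the first input the amount $0.25+3u^{(2)}$, $1$, or $2.5-2u^{(2)}$, according to whether $u^{(2)}$ lies in $[0,0.25)$, $[0.25,0.75]$, or $(0.75,1]$.

These three strips are convex, and their affine maps differ from each other and from the identity. Assumption~\ref{as:cdm} therefore holds, although the graphs of neighboring modes touch. Under dither, four samples from a strip almost surely identify its map. Every input is affected, so $\Ja$ counts all inconclusive answers, and the number of tissue layers need not be known.

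Table~\ref{tab} lists the orders for $m=2$. Its middle column bounds the expected count in this example under any feedback law. The last column applies to degradations that leave some inputs unaffected. Changing the dither profile from uniform to cubic, with the same amplitude $\rho$, lowers the two worst-case exponents from $3/5$ and $2/3$ to $1/3$.

\begin{table}[t]
\centering
\caption{Worst-case orders for $m=2$ and fixed $N$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Dither profile & $\E\Ja$ & $\E\Ju$\\
\midrule
Uniform ($\beta=0$) & $T^{3/5}$ & $T^{2/3}$\\
Linear ($\beta=1$) & $T^{3/7}$ & $T^{1/2}$\\
Cubic ($\beta=3$) & $T^{1/3}$ & $T^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Distinct affine degradation modes on disjoint convex sets can be reconstructed from exact measurements and dithered closed-loop inputs, with almost sure correctness and without clustering, separation, or Lipschitz bounds. We determined the worst-case growth exponents of the number of inconclusive answers, on affected inputs from the start and on unaffected inputs once all $N$ modes have been located. For $m\ge2$, both equal $\frac{m-1}{m+1}$ exactly when the dither density vanishes to order at least $\frac{m+1}{m-1}$. We have not determined whether the logarithm in \eqref{eq:Ja} is necessary, nor the best dependence on $N$, $r$, and the dither amplitude. Noisy measurements without mode labels also remain to be treated.

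\end{document}
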